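# A Complexity Dichotomy for Timing an Incentive Program on Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller competes with another product on a social network and controls a single switch. While the switch is on, an incentive program multiplies the rates at which people buy from her by a fixed factor and costs her a fixed fraction $c\in(0,1)$ of every sale. When all sales come from word of mouth, this is the referral program of Dayama, Karnik and Narahari, who found its optimal timing in a mean-field model. We study the underlying stochastic process on a given graph.

Leaving the program on earns at least $1-c$ times the optimal profit, and we determine when an efficient algorithm can do better. If the competitor's word of mouth is at least as fast as the seller's rewarded word of mouth, the best non-adaptive schedule has a randomized polynomial-time approximation scheme on all graphs (with rates and horizon given in unary). If it is slower but positive, improving on $1-c$ by any constant is NP-hard. This holds already on 3-regular graphs with given initial adopters and no external purchases, and even for adaptive policies.

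We also show that without a competitor an optimal schedule is obtained by thresholding the sales curve, and that in the worst case no fixed number of referral campaigns improves on $1-c$. In contrast, when direct incentives are the only program, $m$ campaigns come within $6/m$ per agent of the best non-adaptive profit on every graph.

## 1 Introduction

A viral marketing plan must decide whom to reward and when. The first decision has a well developed algorithmic theory. The second is often the only one available, since a public offer applies to everybody and the seller merely chooses the dates on which it runs.

Choosing these dates involves a trade-off. A referral reward speeds up the product, which matters when there is a deadline or a competitor. But the reward is also paid on sales that would have happened anyway. Dayama, Karnik and Narahari [8] resolved this trade-off for a well mixed population: the reward should run at most twice, at the start and at the end.

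This paper asks what happens on an actual network. Is a good schedule still simple, and can it be found efficiently? For a single on/off program, we show that the computational question is decided by one comparison between the two firms' rates of word of mouth.

### 1.1 Related Work

Influence maximization [15], its competitive versions [5, 6] and revenue maximization [3, 13] let the seller choose individuals, and their hardness proofs encode a combinatorial problem in that choice. Timing has mostly been studied through differential equations. Kandhway and Kuri [14] optimize campaigns over degree classes, and Eshghi et al. [9] bound the number of switches under linear opinion dynamics.

Our model is the purchase process of [8]. That paper replaces the process by equations for degree classes and proves the two-campaign structure for a single class. On a fixed sparse graph the states of neighbors are correlated, and the equations are only an approximation. Our negative results concern the process and do not contradict the analysis of the equations.

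The closest work on the exact process is by Fibich and Golan [10], who consider one product and a different cost function. They characterize optimal promotions on an $N$-node network by $2^N-1$ coupled boundary-value problems. They reduce this system on symmetric networks and leave more general structures for future research.

Hardness without targeting is known for sequences of public prices. Akhlaghpour et al. [1] give an approximation scheme and an inapproximability result for two models with individual valuation functions. Cao et al. [7] prove NP-hardness under negative externalities. In our problem the agents follow identical rules, the control is a single bit, and the exact approximation threshold is determined.

We borrow several tools. Treating marketing effort as a change of clock goes back to the generalized Bass model [4]. Describing competition by random passage times is standard [2, 5, 12]. The logical skeleton of our reduction resembles the one for paths avoiding forbidden pairs [11].

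### 1.2 Our Contributions

Let $\beta$ be the seller's rate of word of mouth, $\beta+\epsilon_1$ its value under the program, and $\gamma>0$ the competitor's rate. The program raises the seller's external purchase rate, if there is one, in the same proportion. A *campaign* is a maximal period during which a program is on.

1. If $\gamma\ge\beta+\epsilon_1$, a randomized algorithm finds a non-adaptive schedule within any fixed relative error of the best one, on every graph. Its running time is polynomial when rates and horizon are given in unary (Theorem 1, part 1).

2. If $\gamma<\beta+\epsilon_1$, it is NP-hard to improve by any constant on the factor $1-c$ obtained by never switching off. This holds for referral rewards alone, on 3-regular graphs with given initial adopters, with or without adaptivity (Theorem 1, part 2).

3. Without a competitor, the program should pause exactly where the sales curve is high (Proposition 1). A single-peaked curve gives the two-campaign pattern of [8]. In general, no fixed number of campaigns guarantees more than the factor $1-c$, even on 3-regular graphs (Proposition 2).

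4. Direct incentives on their own behave differently. For every graph, all rates and every horizon, $m$ campaigns lose at most $6/m$ per agent against any non-adaptive schedule (Proposition 3).

## 2 Problem Formulation

The network is an undirected graph with $N$ nodes, none isolated, and $k_y$ is the degree of node $y$. A node is a *potential buyer*, a *customer* or a *competitor's customer*. The last two states are permanent, and at time $0$ they are held by given sets $V^+$ and $V^-$.

Let $u(t),v(t)\in\{0,1\}$ indicate whether referral rewards and direct incentives are on. As in [8], but in continuous time, a potential buyer $y$ can buy in four ways:

1. from the seller on her own, at rate $\alpha+\epsilon_2v(t)$;
2. from the competitor on her own, at rate $\delta$;
3. from the seller, at rate $(\beta+\epsilon_1u(t))/k_y$ for each neighboring customer;
4. from the competitor, at rate $\gamma/k_y$ for each neighboring competitor's customer.

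The price is $1$. A sale of the third kind costs $c$ when $u=1$, and a sale of the first kind costs $c'$ when $v=1$. The profit $\Pi$ is the expected net income during $[0,T]$. A *schedule* is a measurable control fixed in advance, and $\mathrm{OPT}$ is the supremum of $\Pi$ over schedules. An *adaptive policy* may also use the history of all purchases.

Except in Section 4.2, the seller has one switch. Put $\rho=1+\epsilon_1/\beta$ and assume
$$v=u,\qquad \epsilon_2=(\rho-1)\alpha,\qquad c'=c .$$
The program then multiplies both of the seller's rates by $\rho$ and costs $c$ per sale. For $\alpha=0$ it is exactly the referral program.

The numbers $\beta,\epsilon_1,\gamma>0$ and $c\in(0,1)$ are fixed rationals, on which implicit constants may depend. An *instance* consists of the graph, the sets $V^\pm$, and rationals $\alpha,\delta\ge0$ and $T>0$, whose numerators and denominators are written in unary.

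Let $R$ be the expected number of sales when the program is always on.

**Lemma 1.** *Every adaptive policy earns at most $R$. Hence the always-on schedule, which earns $(1-c)R$, is within a factor $1-c$ of optimal.*

*Proof.* Generate offers by Poisson processes at the always-on rates. An offer along an edge is effective if its sender owns the product offered. To run another policy, discard each of the seller's offers with probability $1-1/\rho$ while the program is off.

Order the states as competitor's customer $<$ potential buyer $<$ customer. Each offer preserves the property that every node's state in the always-on run is at least its state in the other run. ∎

We use the following construction throughout. The *seller's clock* $s(t)$ advances at speed $1$ while the program is on and at speed $1/\rho$ while it is off. Its values are called *readings*. Let $O$ be the set of readings at which the program is off. Reading $s$ occurs at time
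$$t(s)=s+d(s),\qquad d(s)=(\rho-1)\,|O\cap[0,s]| .\tag{1}$$
We call $d$ the *lag*. Choosing a schedule is the same as choosing $O$. We let the process continue after $T$, although later sales do not count.

Give each arc $(x,y)$ an independent exponential weight $w_{xy}$ of mean $k_y/(\rho\beta)$, and put
$$\lambda=\frac{\beta+\epsilon_1}{\gamma}.$$

- If $x$ becomes a customer at reading $s$, then $y$ receives the seller's offer at reading $s+w_{xy}$.
- If $x$ joins the competitor at time $t$, then $y$ receives the competitor's offer at time $t+\lambda w_{xy}$.
- Node $y$ also receives an external offer from the seller at reading $\xi_y$, and one from the competitor at time $\zeta_y$. These are independent exponentials of rates $\rho\alpha$ and $\delta$.

A node accepts its first offer, with ties going to the seller. We set $(\xi,\zeta)=(0,\infty)$ on $V^+$ and $(\xi,\zeta)=(\infty,0)$ on $V^-$, and drop the arcs entering these sets.

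Each weight is used by only one firm, so this process has the required rates under any policy. The accepted offers that lead to a purchase form a simple path, which we call its *chain*. We write $w(P)$ for the weight of a directed path $P$.

## 3 Complexity of Optimal Control

**Theorem 1.** *Fix rationals $\beta,\epsilon_1,\gamma>0$ and $c\in(0,1)$.*

1. *Suppose $\gamma\ge\beta+\epsilon_1$. Given an instance of length $\mathcal L$ and $\eta\in(0,1/2)$, a randomized algorithm finds, with probability at least $2/3$, a schedule of profit at least $(1-\eta)\mathrm{OPT}$. Its running time is $(\mathcal L/\eta)^{O(\eta^{-1}\log(1/\eta))}$.*

2. *Suppose $\gamma<\beta+\epsilon_1$. For every $\eta>0$ it is NP-hard to distinguish instances with $\mathrm{OPT}\ge(1-\eta)N$ from instances on which every adaptive policy earns at most $(1-c+\eta)N$. This holds for connected 3-regular graphs with $\alpha=\delta=0$.*

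The profit of a given schedule can be estimated by simulation. So in the second case no randomized polynomial-time algorithm guarantees a constant factor above $1-c$, unless $\mathrm{NP}=\mathrm{RP}$. By Lemma 1 this threshold is exact.

### 3.1 A Faster Competitor

*Proof of part 1.* Here $\lambda\le1$. We first show that a schedule affects whether a node buys from the seller, but not the reading at which it does so.

Let $\sigma(y)$ be the minimum of $\xi_x+w(P)$ over all nodes $x$ and all paths $P$ from $x$ to $y$, including the trivial path. Let $b\ge0$ be any nondecreasing function. Call a node $y\notin V^+\cup V^-$ *$b$-won* if $\sigma(y)+b(\sigma(y))\le T$ and there is no path $z_0,\dots,z_r=y$ with
$$\zeta_{z_0}+\lambda w(z_0\dots z_i)<\sigma(z_i)+b(\sigma(z_i))\qquad(0\le i\le r).\tag{2}$$

**Lemma 2.** *Under a schedule with lag $d$, the nodes that buy from the seller by time $T$ are exactly the $d$-won nodes. Each such node $y$ buys at reading $\sigma(y)$.*

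*Proof.* Let $\tau(y)$ be the time at which $y$ buys either product. Since $\lambda\le1$, we have $t(s)+\lambda w\le t(s+w)$. Hence
$$\tau(x)\le t(s)\quad\Longrightarrow\quad\tau(y)\le t(s+w_{xy}),$$
whichever product $x$ bought, and the same holds with strict inequalities. Following a path that attains $\sigma(y)$ gives $\tau(y)\le t(\sigma(y))$. If $y$ is a customer, its chain gives the reverse inequality.

If $y$ joins the competitor, then $\tau(y)<t(\sigma(y))$. This is clear if $\sigma(y)=\infty$. Otherwise, the first competitor's customer $z$ on a minimizing path receives the seller's offer at time $t(\sigma(z))$. It must have bought strictly earlier, and the strict inequality propagates to $y$.

Thus the chain of a competitor's customer satisfies (2) with $b=d$. Conversely, suppose that a path satisfies (2) with $b=d$. By induction on $i$, node $z_i$ has received a competitor's offer by the time on the left of (2). This is before $t(\sigma(z_i))$, so $z_i$ joins the competitor. ∎

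Let $\mu_b(I)$ be the expected number of $b$-won nodes with $\sigma(y)\in I$. The measure $\mu_b$ decreases as $b$ increases, and $\mu_0$ has total mass $R$. By Lemma 2,
$$\Pi(O)=(1-c)\,\mu_d([0,T])+c\,\mu_d(O).\tag{3}$$

Next we discretize. Cut the readings $[0,T]$ into $\nu$ *slots* $I_1,\dots,I_\nu$ of length $h$. Let $\Lambda=N(\rho\alpha+\rho\beta+\gamma+\delta)$, which bounds the total purchase rate.

**Lemma 3.** *Requiring $O$ to be a union of slots reduces the optimal profit by $O(N\Lambda(1+\Lambda T)h)$.*

*Proof.* Given $O$, let $\tilde O$ contain $\lfloor |O\cap[0,jh]|/h\rfloor$ of the first $j$ slots, for every $j$. The two lags differ by $O(h)$ on $[0,T]$, and hence so do the two clocks. The corresponding controls therefore satisfy $|\int_0^t(u-\tilde u)|=O(h)$ for $t\le T$.

Write the generator of the process as $Q_0+uQ_1$ and the profit rate as $r_0+ur_1$. Let $p(t)$ be the law of the state under $u$. Let $U(t)$ be the vector of expected remaining profits under $\tilde u$. Differentiating $p(t)U(t)$ gives
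$$\Pi(u)-\Pi(\tilde u)=\int_0^T(u-\tilde u)\,\varphi\,dt,\qquad \varphi=p\,(Q_1U+r_1).$$
Since $0\le U\le N$, we have $|\varphi|=O(N\Lambda)$ and $|\varphi'|=O(N\Lambda^2)$. Integration by parts finishes the proof. ∎

If no potential buyer has a positive rate of buying from the seller at time $0$, then $R=0$ and every schedule is optimal. Otherwise, considering only the first purchase gives a computable bound $R\ge R_0\ge\mathcal L^{-O(1)}$.

The *levels* are $0$ and the integers $\lceil(1+\eta)^i\rceil\le\nu$ with $i\ge0$. There are $L=O(\eta^{-1}\log\nu)$ of them. Choose $\nu$ polynomial in $\mathcal L/\eta$ and so large that the loss in Lemma 3 is at most $\eta R_0$ and $\Lambda h\le\eta R_0/L$. Every slot then has $\mu_0$-mass at most $\eta R/L$. We can therefore group consecutive slots into $M=O(L/\eta)$ *cells*, each of $\mu_0$-mass $O(\eta R/L)$.

A *budget* is a nondecreasing sequence of levels $B_1,\dots,B_\nu$ that is constant on each cell. It defines a step function $b=(\rho-1)hB_j$ on $I_j$, extended as a constant beyond $T$. The number of budgets is at most
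$$\binom{M+L}{L}\le\bigl(O(1/\eta)\bigr)^L=\nu^{O(\eta^{-1}\log(1/\eta))}.$$

For each budget, the algorithm finds a union of slots $O_B$ that maximizes $\mu_b(O_B)$ subject to containing at most $B_j$ of the first $j$ slots, for every $j$. The constraints form an interval matrix, so this is a linear program with an integral optimum. The algorithm returns the set $O_B$ with the largest value of
$$\Phi(B)=(1-c)\,\mu_b([0,T])+c\,\mu_b(O_B).$$
The lag of $O_B$ is at most $b$. By (3) and monotonicity, $\Pi(O_B)\ge\Phi(B)$.

It remains to exhibit a good budget. Let $O^*$ be the best union of slots, let $d^*$ be its lag, and let $D_j$ count its slots among the first $j$. On the cell with slots $j_1,\dots,j_2$, let $B$ equal the largest level not exceeding $D_{j_1-1}$. Then $b\le d^*$, so $\mu_b\ge\mu_{d^*}$.

Call the cell *bad* if some level lies in $(D_{j_1-1},D_{j_2}]$. There are at most $L$ bad cells, and their total $\mu_0$-mass is $O(\eta R)$. On every other cell, $D_j\le(1+\eta)B_j$.

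Give weight $1/(1+\eta)$ to each slot of $O^*$ outside the bad cells, and weight $0$ to all other slots. This is feasible for the linear program: the prefix sums do not grow within bad cells, and $B$ is nondecreasing. Hence $\mu_b(O_B)\ge\mu_{d^*}(O^*)-O(\eta R)$, and
$$\Phi(B)\ge\Pi(O^*)-O(\eta R)\ge\mathrm{OPT}-O(\eta R)\ge(1-O(\eta))\,\mathrm{OPT}.$$
The last step uses Lemma 1.

Finally, the numbers $\mu_b(I_j)$ are obtained by sampling. Given $(w,\xi,\zeta)$, two runs of Dijkstra's algorithm find the $b$-won nodes. The first computes $\sigma$, and the second discards every node reached too late for (2). Polynomially many bits per variable suffice, because each of the at most exponentially many relevant comparisons involves a variable of polynomially bounded density.

We estimate $\mu_0$ and form the cells, and then estimate all the $\mu_b$ from fresh samples. By Hoeffding's inequality, polynomially many samples make every estimate accurate to $\eta R_0/(\nu L)$ with probability at least $2/3$. These errors change the bounds above only by constant factors. Rescaling $\eta$ proves part 1. ∎

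### 3.2 A Slower Competitor

*Proof of part 2.* Here $\lambda>1$, and we reduce from 3-SAT.

Almost all nodes will lie in communities that the seller can reach in two ways. A *key* reaches all of them at nearly the same moment, so that a short pause in the program earns the full price from everybody. A *trap* reaches them earlier and one after another, over a period too long for a pause. The seller therefore wants to lose a race to the competitor on every trap while winning her races along the key.

Take a formula with $n$ variables and at most $n$ clauses, adding unused variables if necessary. All asymptotics are for $n\to\infty$. Choose the unit of time so that $\rho\beta=3$. On a 3-regular graph, all weights then have mean $1$. Let $K$ be a large constant, and put
$$\Delta=n^{13},\qquad X=n^{15},\qquad \ell=n^{20},\qquad S=(3n+1)\ell,\qquad T=S+X .$$

Give the literals $x_i$ and $\neg x_i$ the numbers $2i-1$ and $2i$, and set
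$$s_{2i-1}=(3i-2)\ell,\qquad s_{2i}=(3i-1)\ell.$$
A *wire* is a path whose interior nodes are new. To make a node $g$ a *gate* with closing time $\theta(g)$, we join it to a new node of $V^-$ by a *private wire* of $\lceil\theta(g)/\lambda\rceil$ edges.

The graph has four parts.

1. **Spine.** This is a path consisting of $n$ head nodes followed by nodes $p_a$ for $a=2^KX-1,\dots,X$, in that order. Each $p_a$ is adjacent to a *port* $e_a$, which is adjacent to the root of a *community*. For $0\le q<K$, the indices $2^qX\le a<2^{q+1}X$ form *scale* $q$. A community of scale $q$ is a complete binary tree with $2^{\kappa-q}$ leaves, where $\kappa=\lceil21\log_2n\rceil$.

2. **Key.** This consists of $n$ links in series, joined by single edges and starting at a node of $V^+$. Link $i$ consists of two wires of length $3\ell$ with common ends. One has a gate for $x_i$ at distance $\ell$ from its start, and the other has a gate for $\neg x_i$ at distance $2\ell$. The key's gate for literal $j$ has closing time $s_j+(3j-2)\Delta$. The last link is joined to the root of a binary tree of depth $O(\log n)$ with one leaf for each port. Each leaf is joined to its port by a wire of length $\ell$, called a *leg*.

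3. **Traps.** Each clause has a wire of length $S-2^KX$ from its own node of $V^+$ to its own head node. For every literal $j$ whose negation occurs in the clause, this wire has a gate at distance $s_j$ from its start, with closing time $s_j+(3j-1)\Delta$.

4. **Pendants.** So far all degrees are at most $3$. We fill each missing edge by attaching a $K_4$ with one edge subdivided, at the subdividing node. Pendants attached to a community count as part of it.

The graph is connected, 3-regular and of polynomial size. A community of scale $q$ has $M_q=12\cdot2^{\kappa-q}-1$ nodes. Put $W=12\cdot2^\kappa X$, which is at least $n^{36}$. Each scale has at most $W$ and at least $(1-o(1))W$ community nodes. Only $O(n^{35})$ nodes lie outside the communities, so $N=(1+o(1))KW$.

**Lemma 4.** *With probability $1-n^{-\omega(1)}$, every directed simple path with $r\le2T$ edges has weight within $n^{12}$ of $r$.*

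*Proof.* The gates cut the wires into *stretches*, each with at least $\ell/\lambda$ edges. Deleting the pendants and the edges of all stretches leaves a forest.

A simple path with at most $2T$ edges contains $O(n)$ complete stretches, and it can visit pendants only at its ends. It therefore splits into $O(n)$ pieces. Each piece is a path in one stretch, a path in the forest, or a single edge at a pendant. There are only $O(N^2)$ possible pieces.

A sum of $r\le2T$ unit exponentials differs from $r$ by more than $\sqrt T\log n$ with probability at most $2e^{-(\log n)^2/16}$. A union bound finishes the proof, since $n\sqrt T\log n=o(n^{12})$. ∎

Call this event $\mathcal E$. It does not depend on the policy. On $\mathcal E$, every path with more than $2T$ edges has weight above $3T/2$.

Let $H(z)$ be the graph distance from $V^+$ to $z$. A gate for literal $j$ has $H=s_j+O(n)$, and $H(e_a)=S-a+O(n)$.

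A *route* is a simple path from $V^+$ to a community node that goes either along one trap and down the spine, or along the key and one leg. The part of a route up to a node $z$ has $H(z)+O(X)$ edges. A route that comes within distance $o(\ell)$ of a gate passes through that gate.

We assume from now on that the program is on after time $T$.

**Lemma 5.** *On $\mathcal E$, the following hold for every lag function $d$.*

(a) *If a gate $g$ for literal $j$ becomes a customer, then $s_j+d(s_j)\le\theta(g)+o(\Delta)$.*

(b) *Let $P$ be a route. Suppose that $d\le2X$ everywhere, and that $s_j+d(s_j)\le\theta(g)-\Delta/2$ for each gate $g$ on $P$, where $j$ is its literal. Then each node $z$ of $P$ is a customer by reading $w(P_z)$, where $P_z$ is the part of $P$ up to $z$.*

*Proof.* Let $\theta^*(g)$ be $\lambda$ times the weight of the private wire directed towards $g$. Then $\theta^*(g)=\theta(g)+o(\Delta)$. The seller can enter this wire only through $g$, so $g$ buys one of the products by time $\theta^*(g)$. A sale to $g$ takes place at a reading of at least $s_j-o(\Delta)$. Since $t(\cdot)$ is increasing and $\rho$-Lipschitz, (a) follows.

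For (b), put $t^*(z)=t(w(P_z))$. Then $t^*(z)\le H(z)+O(X)$ along $P$, and $t^*(g)<\theta^*(g)$ at the gates of $P$.

Suppose that $z$ is the first node of $P$ at which the conclusion fails. It receives the seller's offer by time $t^*(z)$, so it joined the competitor at some time $\tau\le t^*(z)$. Its chain leaves a private wire through a gate $g$ at time $\theta^*(g)\ge H(g)$, and then uses $r$ more edges. Since $H(z)\le H(g)+r$,
$$\tau\ge H(g)+\lambda r-o(\Delta)\ge H(z)+(\lambda-1)r-o(\Delta).$$
As $\lambda>1$, this forces $r=O(X)=o(\ell)$. Thus $g$ lies on $P$.

Now $t^*(z)\ge\tau\ge\theta^*(g)>t^*(g)$, so $g$ precedes $z$ on $P$. By the choice of $z$, the gate $g$ is a customer. This is impossible, because $g$ lies on a competitor's chain. ∎

**Satisfiable formulas.** Fix a satisfying assignment, and choose a schedule with
$$d(s_j)=\begin{cases}(3j-3)\Delta&\text{if literal $j$ is true,}\\ 3j\Delta&\text{if literal $j$ is false.}\end{cases}$$
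These values are nondecreasing, with increments at most $6\Delta$. One short pause before each $s_j$ therefore achieves them. Pause also during the readings $[S-\Delta,S+\Delta]$, and keep the program on otherwise. The total lag is $O(n\Delta)=o(X)$.

Suppose that $\mathcal E$ holds. Every trap has a gate for a false literal, and by Lemma 5(a) the seller does not win that gate. So every chain by which she reaches a community starts on the key. It has at least $S$ edges, and hence weight at least $S-o(\Delta)$.

By Lemma 5(b), applied to the routes through the key's gates for true literals, every community node is a customer by reading $S+o(\Delta)$. All these sales fall within the last pause and before time $T$. Hence $\mathrm{OPT}\ge(1-o(1))N$.

**Unsatisfiable formulas.** Fix any adaptive policy, and put $Y=S-s(T)$. By (1), the total lag is $X+Y$, so
$$|O|=\frac{X+Y}{\rho-1}.\tag{4}$$

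**Lemma 6.** *On $\mathcal E$, no port buys from the seller through its leg by time $T$.*

*Proof.* Suppose that one does. A chain starting on a trap would have to traverse two legs. It would have at least $S-2^KX+2\ell$ edges, and its weight would exceed $T$. So the chain starts on the key, and the sale occurs at a reading of at least $S-o(\Delta)$. Hence $Y\le o(\Delta)$, and $d\le2X$ everywhere.

The chain passes one gate in each link, and we declare the literals of these gates true. By Lemma 5(a), every true literal $j$ satisfies $d(s_j)\le(3j-2)\Delta+o(\Delta)$.

Some clause is false under this assignment. All gates on its trap belong to true literals, so they satisfy the hypothesis of Lemma 5(b). The port is therefore a customer by reading $S-X+o(\Delta)$, which is a contradiction. ∎

On $\mathcal E$, then, every community sale up to time $T$ comes down the spine. We show that few of these sales can be made during pauses.

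Let $Z$ be the reading at which $p_{2^KX-1}$ becomes a customer. Let $A_a$ be the weight of the spine from that node to $p_a$.

Imagine that $p_a$ becomes a customer at reading $0$ and that the product spreads unopposed through $e_a$ into its community. Let $r_a(s)$ be the rate of sales in that community at reading $s$. This is the number of arcs from a customer to a potential buyer of the community, and it is $0$ for $s<0$. Within scale $q$, the functions $r_a$ are independent and identically distributed, and they are independent of the spine weights. They satisfy
$$0\le r_a\le3M_q,\qquad \mathbb E\int r_a(s)\,ds=M_q .$$

Put $F_q(s)=\sum_a r_a(s-A_a)$, where the sum is over scale $q$. The competitor cannot enter a community whose port is a customer. So on $\mathcal E$, the actual rate of sales in scale $q$ at a reading $s\le s(T)$ is at most $F_q(s-Z)$.

We bound $\mathbb E\|F_q\|_2^2$ by expanding the square. Each diagonal term is at most $3M_q^2$. For fixed $a$, the differences $A_{a-i}-A_a$, $i=1,2,\dots$, are arrival times of a unit-rate Poisson process, so their densities sum to at most $1$. The cross terms between $a$ and all later indices thus contribute at most $2M_q^2$. Therefore
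$$\mathbb E\|F_q\|_2^2\le5\cdot2^qX\,M_q^2\le\frac{5W^2}{2^qX}.\tag{5}$$

Call scale $q$ *active* if one of its ports is a customer at time $T$. On $\mathcal E$ this requires $s(T)\ge S-2^{q+1}X-o(\Delta)$, and hence $Y\le2^{q+2}X$. By (4) and two geometric series,
$$\sum_{q\text{ active}}\frac{|O|}{2^qX}\le\frac{2+8}{\rho-1}.\tag{6}$$

The policy does not anticipate the future. So the expected number of full-price community sales equals the expected integral over $O$ of their rate. The complement of $\mathcal E$ contributes at most $3NT\cdot n^{-\omega(1)}=o(1)$.

On $\mathcal E$, two applications of the Cauchy–Schwarz inequality bound the integral by
$$\sum_{q\text{ active}}|O|^{1/2}\|F_q\|_2\le\Bigl(\sum_{q\text{ active}}\frac{|O|}{2^qX}\Bigr)^{1/2}\Bigl(\sum_{q=0}^{K-1}2^qX\,\|F_q\|_2^2\Bigr)^{1/2}.$$
By (5), (6) and Jensen's inequality, its expected contribution is at most $W\sqrt{50K/(\rho-1)}$. Since $N=(1+o(1))KW$,
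$$\Pi\le\Bigl(1-c+\sqrt{\frac{50}{(\rho-1)K}}+o(1)\Bigr)N .$$
Taking $K$ large proves part 2. ∎

It may seem odd that the weaker competitor gives the harder problem. A faster competitor who wins a race takes everything that the seller would have reached through that node, so a pause can only remove sales. Against a slower competitor, the seller may lose a race and still arrive later by another path. A deliberate loss then moves sales to a different date, and the reduction uses this freedom to encode a formula.

## 4 Structure of Optimal Control

We now ask how many campaigns a good schedule needs.

### 4.1 Impact of the Sales Curve

Suppose that there is no competitor, that is, $\delta=0$ and $V^-=\emptyset$. The value of $\gamma$ is then irrelevant, so the algorithm of Section 3.1 applies. The optimum also has an explicit form. Let $f(s)$ be the expected rate of sales at time $s$ when the program is always on.

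**Proposition 1.** *Without a competitor, there are an optimal schedule and a number $\phi$ such that, up to time $T$, the program is off exactly at the readings with $f(s)>\phi$. If $f$ has at most $m$ local maxima on $[0,T]$, this schedule has at most $m+1$ campaigns.*

*Proof.* Every node $y$ buys at reading $\sigma(y)$, whatever the schedule. A schedule with final reading $s_T\in[T/\rho,T]$ therefore earns
$$(1-c)\int_0^{s_T}f+c\int_Of ,$$
where $O$ can be any measurable subset of $[0,s_T]$ of measure $(T-s_T)/(\rho-1)$.

The process is a finite Markov chain, so $f$ is analytic and tends to $0$. Unless it vanishes identically, its level sets in $[0,T]$ are finite. For fixed $s_T$, the best $O$ is thus of the form $\{f>\phi\}\cap[0,s_T]$. The resulting profit is continuous in $s_T$ and attains its maximum. Finally, each component of $\{f>\phi\}\cap[0,T]$ contains a local maximum. ∎

A single-peaked sales curve gives the on–off–on pattern of [8]. A network made of separate communities can have many peaks, and then that pattern may be no better than never switching off.

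**Proposition 2.** *For every $m$ and $\eta>0$ there is a 3-regular instance, with $\alpha=0$ and no competitor, on which $\mathrm{OPT}\ge(1-\eta)N$ while every schedule with at most $m$ campaigns earns at most $(1-c+\eta)N$.*

*Proof.* Use the time unit and the numbers $\Delta,X,S,T$ of Section 3.2. Take a wire of length $S$ starting at the only initial customer. For $q=1,\dots,K$, attach a complete binary tree at distance $S-2^qX$ from the start. Give all these trees the same size, of order $n^{22}$, and add pendants.

The trees with their pendants contain $(1-o(1))N$ nodes. With probability $1-o(1)$, for every $q$, all of tree $q$ buys during the window of readings within $\Delta$ of $S-2^qX$. Pausing during the $K$ windows creates a lag of $o(X)$ and earns $(1-o(1))N$.

With at most $m$ campaigns, $O\cap[0,s(T)]$ consists of at most $m+1$ intervals, whose total length is given by (4). Suppose that one interval meets windows $q<q'$. Then $Y\le2^qX+\Delta$, and so
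$$(2^{q'}-2^q)X-2\Delta\le\frac{X+2^qX+\Delta}{\rho-1}.$$
Hence $q'-q=O(1)$. Only $O(m)$ windows meet $O$, and the profit is at most $(1-c+O(m/K)+o(1))N$. Choose $K$, and then $n$, large. ∎

### 4.2 Direct Incentives Compared with Referral Rewards

In the single-class equations of [8], the two programs have optimal schedules of the same form. On a fixed network they differ. In this subsection $u\equiv0$, the rates $\alpha,\beta,\gamma,\delta,\epsilon_2\ge0$ are arbitrary, and $0\le c'\le1$.

**Proposition 3.** *For every graph, initial state, horizon and direct-incentive schedule $v$, and every $m\ge1$, there is a schedule $\tilde v$ with at most $m$ campaigns such that $\Pi(\tilde v)\ge\Pi(v)-6c'N/m$.*

*Proof.* Put
$$z(t)=\exp\Bigl(-\int_0^t(\alpha+\epsilon_2v)\Bigr),\qquad C(t)=c'\int_0^t v\,|dz| .$$
Cut $[0,T]$ into at most $m$ blocks, on each of which $\sqrt z$ drops by at most $1/m$. Obtain $\tilde v$ by moving the on-time of each block to its beginning. Then $\tilde z\le z$, with equality at the ends of blocks.

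Couple the two runs by Poisson offers, as in Lemma 1, with one change. The seller's external offer to $y$ arrives when $z$, respectively $\tilde z$, falls to an independent uniform threshold. That offer comes no later under $\tilde v$, so the order of states is again preserved.

Fix a potential buyer $y$, and freeze her in that state in both runs. Let $\tau^+$ be the time of her first effective referral offer from the seller. Let $\tau^-$ be the time of her first effective offer from the competitor, capped at $T$. These times are independent of her threshold, and the coupling gives $\tilde\tau^+\le\tau^+$ and $\tilde\tau^-\ge\tau^-$.

The true process agrees with the frozen one until $y$ buys. So the conditional expected profit from $y$ is
$$\pi(\tau^+,\tau^-)=\begin{cases}1-C(\tau^+)&\text{if }\tau^+<\tau^-,\\ 1-z(\tau^-)-C(\tau^-)&\text{otherwise.}\end{cases}$$

The function $1-C$ is nonincreasing. The function $1-z-C$ is nondecreasing because $c'\le1$, and it lies below $1-C$. Hence $\pi$ is nonincreasing in $\tau^+$ and nondecreasing in $\tau^-$, and the same is true of $\tilde\pi$. It follows that
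$$\tilde\pi(\tilde\tau^+,\tilde\tau^-)\ge\tilde\pi(\tau^+,\tau^-)\ge\pi(\tau^+,\tau^-)-\sup_t\bigl(\tilde C(t)-C(t)\bigr).$$

Consider a block on which $z$ falls from $z_1$ to $z_2$, and let $\omega$ be $\alpha+\epsilon_2$ times its on-time. Over this block, $C$ grows by at least $c'z_2\omega$, while $\tilde C$ grows by at most $c'\min(z_1\omega,\,z_1-z_2)$. The difference is at most
$$c'\,\frac{(z_1-z_2)^2}{z_1}\le4c'\bigl(\sqrt{z_1}-\sqrt{z_2}\bigr)^2\le\frac{4c'}{m^2}.$$
An incomplete block adds at most $c'(z_1-z_2)\le2c'/m$. Thus $\tilde C-C\le6c'/m$ everywhere, and summing over $y$ proves the claim. ∎

The cost of a direct incentive depends on how many people are still undecided, a quantity that can only fall. The cost of a referral reward follows the current rate of referrals, which a network can make rise and fall many times.

## 5 Conclusion

For a single on/off program and a competitor who also spreads by word of mouth, the best constant approximation ratio is now determined, assuming $\mathrm{NP}\ne\mathrm{RP}$. The best non-adaptive schedule can be approximated arbitrarily well when $\gamma\ge\beta+\epsilon_1$. When $0<\gamma<\beta+\epsilon_1$, no efficient algorithm has a better constant guarantee than leaving the program on.

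The negative results are worst-case statements. They use prescribed initial adopters, no external purchases and long horizons, and they do not say that typical networks are difficult.

Two cases remain open: (i) approximating the best adaptive policy against a faster competitor, and (ii) approximating the best schedule against a faster or absent competitor when $\alpha>0$ and the two programs are switched independently.
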